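# FIXED RATIO APPROXIMATION OF THE MULTI-PERIOD PRIZE-COLLECTING ASYMMETRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** A salesperson makes a tour from a common depot on each of $k$ days. Transportation costs are asymmetric and obey the triangle inequality. Every node charges a penalty, which is an arbitrary non-increasing function of the number of days on which it is visited. We give a deterministic algorithm for this problem, polynomial in the input size and $k$, whose approximation ratio is an absolute constant. Its core is an integer rounding theorem: if weighted tours cover each node $v$ to an integer extent $f_v\le k$, then $k$ tours, at least $f_v$ of which visit $v$, can be found at a constant multiple of their cost. The algorithm combines this theorem with a fractional covering lemma from a recent preprint of J. Zhao and M. Xiao. We also obtain a fixed ratio for designing a cheapest Eulerian directed multigraph with $\min\{f_u,f_v\}$ arc-disjoint paths between all nodes $u$ and $v$, where arcs may be bought repeatedly.

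**Keywords:** Asymmetric Traveling Salesman Problem, Prize collecting, Visiting frequencies, Survivable network design, Fixed approximation ratio.

## 1. Introduction

The prize-collecting problem of E. Balas [1] allows a salesperson to leave out a customer at a price. In waste collection, inspection, or restocking, the route is driven many times, and the decision is how often to serve each customer.

K. Rizhenko, K. Neznakhina, and M. Khachay [14] obtained a fixed approximation ratio for the Prize-Collecting Asymmetric Traveling Salesman Problem (PCATSP) with a single tour. Their proof rests on a fact about circulations. If a fractional circulation joins every node of a set to a depot by one unit of flow, then one tour through this set costs only a constant times more.

A circulation can also join different nodes to the depot by different amounts of flow. We ask whether $f_v$ units can be turned into $f_v$ distinct tours through $v$, for all nodes at once.

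It does not suffice to apply the single-tour result to each frequency in turn. Let $k=2^m$. Arrange the nodes in layers $0,\dots,m$, where layer $i$ has $k/2^i$ nodes of frequency $2^i$. Arcs from the depot to layer 0 and from each layer to the next are free. Arcs from layer $m$ to the depot cost 1, and all other costs are shortest-path distances. Then $k$ tours of unit cost serve all nodes, whereas separate service of the layers costs $k(m+1)$. Thus, different frequencies must share tours.

### 1.1. Related work

For symmetric costs, the question belongs to survivable network design. M. Goemans and D. Bertsimas [9] considered the requirements $\min\{f_u,f_v\}$ and obtained a ratio logarithmic in the largest of them. K. Jain [13] reached the ratio 2 for arbitrary requirements. Together with the arborescence packing theorem of J. Bang-Jensen, A. Frank, and B. Jackson [2], this answers our question for symmetric costs. The argument traverses edges in both directions, so it does not carry over to asymmetric costs.

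For the Asymmetric Traveling Salesman Problem (ATSP), a fixed ratio is due to O. Svensson, J. Tarnawski, and L. Végh [16]. It was lowered to $22+\varepsilon$ in [17] and recently below 12.27 in [10]. The multi-path and multi-depot versions in [7] require one visit per node. The many-visits problem [3] prescribes several visits, but they may all belong to one tour. They therefore constrain node degrees, whereas our frequencies constrain cuts. Related symmetric problems with restrictions on the days of service are studied in [5, 6].

The closest result is due to J. Zhao and M. Xiao [18]. In their work on directed orienteering, they turn a circulation into a *fractional* family of tours that covers each node in proportion to its connectivity. Sampling from this family serves the nodes whose frequencies exceed a suitable multiple of $\log n$. Treating each smaller power of two separately gives the ratio $O(\min\{\log k,\log\log n\})$. We know of no better bound that follows from earlier work.

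### 1.2. Our contribution

Under the triangle inequality, we prove the following.

- A fractional family of tours can be rounded to a $k$-day schedule that meets all integer frequencies, at a constant factor in cost (Theorem 3). This theorem does not use [18].
- The multi-period PCATSP admits a fixed ratio, and its cut relaxation has a bounded integrality gap (Theorem 4).
- The Goemans–Bertsimas design problem admits a fixed ratio in Eulerian directed multigraphs (Corollary 1).

The constants are large, and we do not optimize them.

The proof starts with sampling, which misses a node of frequency $r$ with probability $O(r^{-3})$. The missed nodes cannot be repaired one frequency at a time, since a small part of each frequency class may be as expensive as the whole instance. However, the *neighborhoods* of these nodes carry little cost, so we can afford to traverse them $r^2$ times. We use this slack to build one flow network for all frequencies. Every cycle serving a missed node then either meets a part of the solution treated earlier or is long enough to pay for its own connection.

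Laminar dual solutions, backbones, and the two-layer graph come from [16, 17], and our gates adapt the auxiliary nodes of [15]. Sampling followed by local repair was used for symmetric inventory routing in [6]. Penalties are handled by threshold rounding, as in [4, 14].

Sections 2 and 3 contain the problem statement and the tools. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 lists open questions.

## 2. Problem statement

An instance of the Multi-Period PCATSP (MP-PCATSP) consists of a complete digraph $G=(V,A)$ on $n$ nodes, a depot $o\in V$, a number of days $k$, and rational costs $c\ge0$ such that
$$c(u,w)\le c(u,v)+c(v,w)\qquad(u,v,w\in V).$$
For each $v\ne o$, it also lists rational penalties $\pi_v(0)\ge\pi_v(1)\ge\dots\ge\pi_v(k)\ge0$.

A *tour* is a closed walk through $o$, possibly consisting of $o$ alone. A *schedule* assigns a tour to each day. If $j_v$ tours of a schedule visit $v$, the cost of the schedule is its total transportation cost plus $\sum_v\pi_v(j_v)$. We seek a schedule of minimum cost. Note that

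(i) several visits on one day count once, and the choice of days is free;

(ii) the penalties need not be convex;

(iii) for $k=1$, this is the problem of [14] with a prescribed depot.

Polynomial time means time polynomial in the input size and $k$. The notation $O(\cdot)$ hides absolute constants only.

## 3. Preliminaries

We write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, and $\delta(U,S)$ for the arcs from $U$ to $S$. A *circulation* is a non-negative arc vector with equal inflow and outflow at every node. The *round-trip distance* $\rho(u,v)=c(u,v)+c(v,u)$ is symmetric and satisfies the triangle inequality. Any closed walk through $u$ and $v$ costs at least $\rho(u,v)$.

For frequencies $f_v\in\{0,\dots,k\}$, put
$$\mathrm{LP}(f)=\min\{c(x):\ x\text{ is a circulation},\ x(\delta^-(S))\ge f_v\ \ (v\in S\subseteq V\setminus\{o\})\}.\tag{3.1}$$
For $f\equiv1$, this is the Held–Karp bound.

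A *fractional cover* of $f$ is a list of tours $T$ with weights $\lambda_T\ge0$ such that $\sum_{T\ni v}\lambda_T\ge f_v$ for all $v\ne o$. Its cost $\sum_T\lambda_Tc(T)$ is at least $\mathrm{LP}(f)$.

The MP-PCATSP has the following relaxation, in which $x$ ranges over circulations:
$$\begin{aligned}\min\ \ &c(x)+\sum_{v\ne o}\sum_{j=0}^k\pi_v(j)\,y_{vj}\\ \text{s.t.}\ \ &x(\delta^-(S))\ge\sum_j j\,y_{vj}&&(v\in S\subseteq V\setminus\{o\}),\\ &\sum_jy_{vj}=1,\quad y_{vj}\ge0&&(v\ne o).\end{aligned}\tag{3.2}$$
Both programs are solvable in polynomial time by minimum-cut separation. We use two known algorithms.

**Theorem 1** (Traub and Vygen [17]). *For a constant $\alpha$, for instance $\alpha=23$, a polynomial-time algorithm finds a closed walk through all nodes of cost at most $\alpha$ times the Held–Karp bound.*

**Theorem 2** (Zhao and Xiao [18, Lemma 9]). *There is a constant $\kappa$ with the following property. Suppose that $\rho(o,v)\le M$ and $0\le y_v\le1$ for all $v\ne o$. Let $x$ be a circulation with $c(x)\le M$, inflow at most 1 at each node, and $x(\delta^-(S))\ge y_v$ for $v\in S\subseteq V\setminus\{o\}$. Then a deterministic polynomial-time algorithm finds a non-empty list of tours of average cost at most $\kappa M$, such that each $v\neq o$ lies on at least a fraction $\min\{1,2y_v\}$ of them.*

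The next three lemmas adapt known facts to our setting. The first extends Lemma 1 of [14] to arbitrary frequencies.

**Lemma 1.** *If $o\in U\subseteq V$, then program (3.1) on the node set $U$ has a solution of cost at most $\mathrm{LP}(f)$ with inflow at most $k$ at each node.*

P r o o f. By the splitting-off theorem of Frank and Jackson [8, 12], the arcs at any node of an Eulerian digraph can be paired and shortcut while preserving all local arc-connectivities among the other nodes. By scaling, this also holds for rational circulations.

Take an optimal circulation. Give each $u\in U$ a twin at distance zero, joined to $u$ by $k$ units of flow in each direction. Now split off all original nodes. The cost does not increase, and the resulting circulation on the twins is as required. □

Taking $U=\{o,v\}$ gives
$$f_v\,\rho(o,v)\le\mathrm{LP}(f).\tag{3.3}$$

**Lemma 2.** *A fractional cover of $f$ of cost at most $\kappa\,\mathrm{LP}(f)$ can be found in polynomial time.*

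P r o o f. By Lemma 1, we may delete the nodes with $f_v=0$. Glue $k$ copies of the instance at $o$, measuring distances between different copies through $o$. On the glued instance, (3.1) has a solution of cost at most $k\,\mathrm{LP}(f)$ with inflows at most $k$, again by Lemma 1. Find it by linear programming and divide it by $k$.

By (3.3), Theorem 2 applies with $M=\mathrm{LP}(f)$ and $y_v=f_v/k$. Suppose it returns $m$ tours. Break each into $k$ tours, one per copy, without increasing the total cost, and give each piece weight $1/m$. After the copies are identified, $v$ is covered with weight at least $k\cdot f_v/k=f_v$. □

Let $r$ be a vector of positive integer frequencies. We call $r_v$ the *level* of $v$, and $r(S)=\max_{v\in S}r_v$ the level of $S$. The nodes attaining this maximum are the *top nodes* of $S$.

**Lemma 3.** *In polynomial time, one can find an optimal solution $x$ for $\mathrm{LP}(r)$ with support graph $H$, a laminar family $\mathcal L$ of subsets of $V\setminus\{o\}$, and weights $z_S>0$ for $S\in\mathcal L$, such that, with*
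$$\operatorname{val}(U)=\sum_{S\in\mathcal L,\ S\subseteq U}z_S\,r(S),$$

*(i) $x(\delta^-(S))=r(S)$, and $H[S]$ is strongly connected, for each $S\in\mathcal L$;*

*(ii) $c(x')=\sum_Sz_S\,x'(\delta^-(S))$ for each circulation $x'$ in $H$, so that $\operatorname{val}(V)=\mathrm{LP}(r)$;*

*(iii) $\rho(a,b)\le2\operatorname{val}(S)$ whenever $a,b\in S\in\mathcal L$;*

*(iv) for each $S\in\mathcal L$, a closed walk through all its nodes of cost at most $3\alpha\,r(S)\operatorname{val}(S)$ can be found in polynomial time.*

P r o o f. We follow [17, Section 3]. Write the constraints as $x(\delta^-(S))+x(\delta^+(S))\ge2r(S)$. Extended to complements by symmetry, the right-hand side is skew-supermodular, as is any cut function of pairwise connectivity requirements [13]. For such a function, a dual solution can be uncrossed to a laminar one in polynomial time, without decreasing its value or increasing the load of any arc [11]. Complementary slackness gives $x(\delta^-(S))=r(S)$. It also gives (ii), since node potentials cancel on circulations.

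Let $S$ be a minimal member for which $H[S]$ is not strongly connected, and let $u$ be a top node of $S$. Let $P$ consist of the nodes that reach $u$ in $H[S]$, and let $K$ consist of the nodes reachable from $u$ in $H[P]$. In $H$, we have $\delta^-(P)\subseteq\delta^-(S)$ and $\delta^+(K)\subseteq\delta^+(P)$. The cuts of $P$ and $K$ have value at least $r(S)$, so both inclusions are equalities.

Hence every circulation in $H$ enters $K$ and $S$ equally, and we may move $z_S$ to $K$. The family stays laminar, because $K$ is a strong component of $H[S]$ and all members properly inside $S$ are strongly connected. Repeating this step yields (i).

By [17, Lemma 7], any two nodes of $S\in\mathcal L$ are now joined in $H[S]$ by a *nice path*, that is, a path entering each member of $\mathcal L$ at most once. Two nice paths and (ii) give (iii).

For (iv), fix $u\in S$. Redirect the arcs entering $S$ to start at $u$, and the arcs leaving $S$ to end at $u$. This gives a Held–Karp solution on $S$. Replacing the $2r(S)$ redirected units by nice paths does not decrease its cost. The result is a circulation in $H[S]$ that enters each member of $\mathcal L$ with at most $3r(S)$ units. It remains to apply (ii) and Theorem 1. □

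## 4. Approximation algorithm

The subroutine $\mathcal A_f$ receives frequencies $f$ and a fractional cover of cost $\tau$. It works in five stages, which are justified in Section 5.

**Stage 0: normalization.** Use Theorem 1 to find a tour through the nodes with $f_v>k/256$, and repeat it every day. Delete these nodes and those with $f_v=0$, keeping the depot. Stop if no other node remains.

Let $h$ be the largest power of two not exceeding $k$. Let $r_v$ be the smallest power of two not less than $f_v$, and put $r_o=h$. Then $r_v\le h/64$ for $v\ne o$. From now on, we use only the days $0,\dots,h-1$, and the index $r$ runs over the powers of two up to $h/64$.

Doubling the weights and shortcutting gives a cover $(\lambda_T)$ of the frequencies $r_v$, of cost at most $2\tau$. Apply Lemma 3 to these frequencies and put $L=\operatorname{val}(V)\le2\tau$. Let $\mathcal M_r$ consist of the sets that are maximal among the members of $\mathcal L$ of level less than $r$.

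**Stage 1: the base schedule.** A *block* is a set of days of the form $\{j2^t,\dots,(j+1)2^t-1\}$. Any two blocks are nested or disjoint. An *$r$-window* is a block of length $h/r$.

For a node $v$ and a block $J$ with $|J|\ge h/r_v$, the *quota* of $J$ is $|J|r_v/h$. Given a schedule $Z$, call $J$ *full* for $v$ if the number of days of $J$ on which $Z$ visits $v$ is at least the quota.

The node $v$ is *good* if, for each $q=1,2,4,\dots,r_v$, the fraction of blocks of quota $q$ that are not full is less than $q^{-2}$. Otherwise, it is *bad*. The depot is good. Taking $q=r_v$ shows that a good node is visited on at least $r_v$ days.

Independently of $Z$, fix for every node $a$ a $\rho$-nearest node $n_r(a)$ of level at least $r$, with $n_r(a)=a$ if $r_a\ge r$. Let $\Omega_r$ be the set of nodes $a$ such that

- $n_r(a)$ is bad, or
- $a$ belongs to a member of $\mathcal L$ of level $r$ whose top nodes are all bad.

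Note that $o\notin\Omega_r$. Put
$$\Phi=\sum_r\Big(r^2\operatorname{val}(\Omega_r)+\sum_{S\in\mathcal M_r}\operatorname{val}(S)\,x\big(\delta(\Omega_r\setminus S,S)\big)\Big).\tag{4.1}$$
Choose $Z$ with $c(Z)+\Phi=O(\tau)$, as in Lemma 4. For each bad node $v$, let $g(v)$ be a $\rho$-nearest good node of level at least $r_v$.

**Stage 2: clusters and layers.** Call $S\in\mathcal L$ *cheap* if $S\subseteq\Omega_r$ for some $r\ge r(S)$. Members of $\mathcal L$ inside a cheap set are cheap. The *clusters* are the maximal cheap sets and the remaining single nodes. Put $w(X)=\operatorname{val}(X)$ for a cheap cluster $X$, and $w(X)=0$ for any other cluster.

Choose a top node of each cluster as its *representative*, taking a good one if possible. A cluster is *needy* if its representative is bad. A needy cluster of level $r$ is contained in $\Omega_r$.

Let $\mathcal L'$ consist of the members of $\mathcal L$ that are not cheap. Each $S\in\mathcal L'$ is a union of clusters and has a good top node. Choose one such node and call its cluster the *switch* of $S$. The switch has level $r(S)$ and is not needy.

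Contract the clusters in $H$, keeping parallel arcs. An arc $e=(a,b)$ that enters a cluster $X$ receives the *length*
$$\ell(e)=\sum_{\substack{S\in\mathcal L'\\ e\in\delta^-(S)}}z_S\;+\;3w(X)\;+\sum_{r:\ a\in\Omega_r}\ \sum_{\substack{S\in\mathcal M_r\cap\mathcal L'\\ e\in\delta^-(S)}}\operatorname{val}(S).\tag{4.2}$$

Number the sets of $\mathcal L'\cup\{V\}$ by non-increasing size. The *rank* of a cluster is the largest number of a set containing it. An arc is *ascending*, *neutral*, or *descending* if the rank increases, stays the same, or decreases along it. A neutral arc enters no member of $\mathcal L'$.

The graph $\hat H$ has two copies $X^0,X^1$ of each cluster. Layer 0 contains the ascending and neutral arcs, and layer 1 contains the descending and neutral arcs. Add a zero-length arc $(X^1,X^0)$ for each cluster, and a zero-length arc $(X^0,X^1)$ for each switch. By Lemma 6, $x$ lifts to a circulation $\hat x$ in $\hat H$.

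**Stage 3: backbones and gates.** Start with the circulation $2\hat x$. Scan the needy clusters by non-increasing level, skipping those that already lie on a backbone. A cluster $Y$ that is not skipped is called a *hub*. With $r=r(Y)$, treat it as follows.

1. Let $\mathcal N_Y$ consist of the clusters of level at most $r$ that are contained in $\Omega_r$, are not switches, and lie on no earlier backbone. Let $K_Y$ be the strong component of $Y$ in the graph of neutral arcs on $\mathcal N_Y$.

2. For each $X\in K_Y$, take $\ell$-shortest simple paths from $Y$ to $X$ and back in this component. The longest of the resulting closed walks is the *backbone* $B_Y$. Let $W_Y$ be the closed walk in $G$ through the representatives of $B_Y$, extended by the walks of Lemma 3(iv) for its cheap clusters.

3. Select a layer $s$ and exactly $r$ units of the current flow on arcs $(p,X^s)$, where $X\in K_Y$ and $p$ is located in a cluster outside $K_Y$. One arc may be divided into two parallel arcs for this purpose. Create a node $\gamma_Y$, the *gate* of $Y$, located at $Y^s$. Replace each selected arc by $(p,\gamma_Y)$ and $(\gamma_Y,X^s)$.

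Every arc of this network represents a walk in $\hat H$ and has the length of that walk. The arc $(p,\gamma_Y)$ represents the walk of the old arc followed by the chosen path from $X$ to $Y$ in layer $s$. The arc $(\gamma_Y,X^s)$ represents the chosen path back, in the same layer.

**Stage 4: assigning days.** Find an integer circulation $F$ of minimum length that sends exactly $r(Y)$ units through each gate $\gamma_Y$. Using Lemma 7, decompose it into cycles $C$ with days $d(C)$ so that, for each hub $Y$ and each $r(Y)$-window $I$, exactly one cycle through $\gamma_Y$ has its day in $I$. Denote this cycle by $C(Y,I)$. Discard the cycles without gates.

Turn each cycle $C$ into a closed walk in $G$ through the representatives of the clusters that it visits. Add $W_Y$ for each gate $\gamma_Y$ on $C$. The *leader* of $C$ is the earliest hub whose gate lies on $C$. There are two cases.

- If $C$ visits a cluster of $B_{Y'}$ for some hub $Y'$ earlier than its leader, choose one such $Y'$. The *parent* of $C$ is $C(Y',I')$, where $I'$ is the $r(Y')$-window containing $d(C)$.
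- Otherwise, $C$ is a *root*. Add to it a round trip from the representative $v$ of its leader to $g(v)$.

Each root and its descendants form one closed walk $Q$. It inherits the *anchor* $g(Q)=g(v)$ and the day $d(Q)$ from the root.

For a good node $g$, let $J_g(d)$ be the shortest block that contains the day $d$ and is full for $g$. Let $q_g(d)$ be its quota. Writing $\oplus$ for bitwise addition modulo 2, choose $\sigma\in\{0,\dots,h-1\}$ to minimize
$$\sum_Qc(Q)\,q_{g(Q)}(d(Q)\oplus\sigma).\tag{4.3}$$

**Algorithm $\mathcal A_f$**

*Input:* frequencies $f$ and a fractional cover of $f$

*Output:* a schedule visiting each node $v$ on at least $f_v$ days

1. Perform Stages 0–4.
2. For each walk $Q$, put $g=g(Q)$ and $d=d(Q)\oplus\sigma$. Insert $Q$ into $Z$ on $q_g(d)$ days of $J_g(d)$ on which $Z$ visits $g$.
3. For each cheap cluster $X$ that is not needy, insert the walk of Lemma 3(iv) on $r(X)$ days on which $Z$ visits its representative.
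4. Add the daily tour of Stage 0 and output the schedule.

**Algorithm $\mathcal A$**

*Input:* an instance of the MP-PCATSP

*Output:* an approximate schedule

1. Find an optimal solution $(\bar x,\bar y)$ of (3.2).
2. For each $v\ne o$, let $f_v$ be the largest $j$ with $\sum_{i\ge j}\bar y_{vi}\ge1/2$.
3. Find a fractional cover of $f$ by Lemma 2.
4. Output the result of $\mathcal A_f$.

## 5. Theoretical guarantees

We first construct the base schedule.

**Lemma 4.** *A schedule $Z$ with $c(Z)+\Phi=O(\tau)$ can be found in deterministic polynomial time.*

P r o o f. Include each tour $T$ on each day independently with probability $\min\{1,64\lambda_T/h\}$. The expected cost is at most $128\tau$.

A node $v\ne o$ of level $r$ is visited on each day independently, with probability at least $1-e^{-64r/h}\ge32r/h$. So a block of quota $q$ contains at least $32q$ visits in expectation. By Chernoff's bound, it fails to be full with probability at most $e^{-4q}$.

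There are $N=r/q$ such blocks. Put $m=\lceil N/q^2\rceil$, and let $E_{v,q}$ be the event that at least $m$ of them are not full. Then
$$\Pr[E_{v,q}]\le\binom Nm e^{-4qm}\le(e\,q^2e^{-4q})^m\le e^{-qm}.$$
Since $qm\ge\max\{q,r/q^2\}\ge r^{1/3}$, we obtain
$$\Pr[v\text{ is bad}]\le\sum_q\Pr[E_{v,q}]\le(1+\log_2r)\,e^{-r^{1/3}}=O(r^{-3}).\tag{5.1}$$

Next, we bound $\Phi$ by a weighted count of bad nodes. For each $r$, place the weight $r^2z_Sr(S)$ on a fixed node of each $S\in\mathcal L$. For each $S\in\mathcal M_r$ and $e\in\delta^-(S)$, also place the weight $\operatorname{val}(S)x_e$ on the tail of $e$. The sets in $\mathcal M_r$ are disjoint, so these weights total at most $(r^2+r)L$. The term of (4.1) with index $r$ is at most the weight placed on $\Omega_r$.

If $a\in\Omega_r$, then one of at most two nodes fixed in advance is bad. The first is $n_r(a)$. The second is a top node of the smallest member of $\mathcal L$ of level $r$ containing $a$, if there is one. Indeed, this node is a top node of every larger member of level $r$.

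Both nodes have level at least $r$. Copy the weight of $a$ to both, and sum over $r$. This gives numbers $\mu_v$, independent of $Z$, with
$$\Phi\le\sum_{v\text{ bad}}\mu_v,\qquad\sum_v\mu_vr_v^{-3}\le\sum_r\frac{4L}r\le8L.$$
By (5.1), the expectation of $c(Z)+\sum_{v\ne o}\sum_q\mu_v\mathbf 1[E_{v,q}]$ is $O(\tau)$.

Finally, fix the random choices one at a time by the method of conditional expectations. After conditioning, the days remain independent. The distribution of the number of visits in a block, and then of the number of blocks that are not full, is computed exactly by dynamic programming. □

**Lemma 5.** *For each closed walk $C$ in the contracted graph, the corresponding walk through the representatives costs at most $\ell(C)$. Moreover,*
$$\ell(x)\le L+3\Phi,\qquad\sum_Yr(Y)\,\ell(B_Y)\le6\Phi,\qquad\sum_Yr(Y)\,c(W_Y)\le(6+3\alpha)\Phi,$$
*where the sums run over the hubs.*

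P r o o f. Expand each passage through a cheap cluster into two nice paths, from the entry to the representative and from there to the exit. This gives a closed walk in $H$. Each passage enters a member of $\mathcal L$ inside the cluster at most three times. By Lemma 3(ii), the first two terms of (4.2) pay for this walk. Shortcutting proves the first claim.

The clusters are disjoint, and each cheap cluster $X$ lies in some $\Omega_r$ with $r\ge r(X)$. Hence
$$\sum_Xr(X)^2w(X)\le\sum_rr^2\operatorname{val}(\Omega_r).\tag{5.2}$$
The first term of (4.2) contributes at most $L$ to $\ell(x)$. The second contributes $3\sum_Xr(X)w(X)$, and the third at most the second part of (4.1). This bounds $\ell(x)$.

A backbone consists of two simple paths of neutral arcs. So $\ell(B_Y)\le6w(B_Y)$, where $w(B_Y)$ is the total weight of its clusters. By Lemma 3(iv),
$$c(W_Y)\le(6+3\alpha\,r(Y))\,w(B_Y).$$
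The backbones of the hubs of level $r$ are disjoint and lie in $\Omega_r$, so their total weight is at most $\operatorname{val}(\Omega_r)$. The remaining bounds follow. □

The next lemma is the witness-flow argument of [16]. We follow the proof of [10, Lemma 3.3], with $r(S)$ in place of 1.

**Lemma 6.** *The flow $x$ can be divided between the two layers so that it extends to a circulation $\hat x$ in $\hat H$. A closed walk in $\hat H$ that visits no switch uses only neutral arcs.*

P r o o f. We need a vector $0\le\varphi\le x$ that equals $x$ on ascending arcs, vanishes on descending arcs, and has outflow at least inflow at each cluster other than a switch. Then we put $\varphi$ in layer 0 and $x-\varphi$ in layer 1, and balance them by the arcs between the layers.

The values on neutral arcs are found separately for each rank, by a maximum flow computation. By the max-flow min-cut theorem, it suffices to check every union $U$ of clusters of this rank that contains no switch. The ascending flow into $U$ must be at most the ascending and neutral flow out of $U$.

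Let $S$ be the set that defines this rank. If $S=V$, no ascending arc enters $U$. Otherwise, $S\setminus U$ contains the switch of $S$, and therefore
$$x(\delta(U,S\setminus U))-x(\delta(V\setminus S,U))=x(\delta^-(S\setminus U))-x(\delta^-(S))\ge r(S)-r(S)=0.$$
All ascending arcs into $U$ come from outside $S$, and no arc from $U$ to $S\setminus U$ is descending. So the condition holds.

A closed walk without switches cannot move from layer 0 to layer 1, so it stays in one layer. The rank is monotone along it and hence constant. □

**Lemma 7.** *The gates, the circulation $F$, and its decomposition into cycles with days exist and can be found in polynomial time. Moreover, $\ell(F)\le2L+12\Phi$.*

P r o o f. The clusters of $K_Y$ contain a node of level $r(Y)$ and avoid the depot. Thus, at least $2r(Y)$ units initially enter their copies from outside $K_Y$.

The gate of an earlier hub $Y'$ replaces an arc $(p,X^s)$ by an arc with the same head and with tail $\gamma_{Y'}$. This tail is located at $Y'\notin K_Y$. So the amount available to $Y$ never decreases, and one layer receives at least $r(Y)$ of it.

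Arcs entering a gate are never selected later. Each hub increases the number of other arcs by at most one, so the network has polynomial size.

The final fractional circulation sends exactly $r(Y)$ units through each gate. By Lemma 5, its length is at most
$$2\ell(x)+\sum_Yr(Y)\ell(B_Y)\le2L+12\Phi.$$
Regard each gate as an arc with prescribed flow. The integrality of circulations gives $F$.

By the same integrality, there is an integer circulation $F'$ with $\lfloor F/2\rfloor\le F'\le\lceil F/2\rceil$ on all arcs, including the gates. Assign $F'$ and $F-F'$ to the two halves of the horizon, and continue recursively down to single days. Since $r(Y)$ is a power of two, each $r(Y)$-window receives exactly one unit through $\gamma_Y$. Finally, decompose the circulation of each day into cycles. At most $nh$ of them contain gates. □

We now come to the main property of the network. It holds however the circulation was rounded.

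**Lemma 8.** *Let $Y$ be a hub with representative $v$, and let $C$ be a cycle through $\gamma_Y$. If the walk represented by $C$ visits no cluster of a backbone earlier than $B_Y$, then*
$$\rho(v,g(v))\le6\,\ell(C).$$

P r o o f. Put $r=r(Y)$. If $a\notin\Omega_r$, then $n_r(a)$ is good and is at least as close to $a$ as $v$ is. Hence
$$\rho(v,g(v))\le\rho(v,a)+\rho(a,n_r(a))\le2\rho(v,a).\tag{5.3}$$
By Lemma 5, the representative of every cluster on $C$ is within $\rho$-distance $\ell(C)$ of $v$.

The cycle enters $\gamma_Y$ from a node located outside $K_Y$. If all its clusters belonged to $\mathcal N_Y$, it would use only neutral arcs by Lemma 6, and would therefore stay in $K_Y$. So we can follow $C$ from $Y$ to its first cluster $X\notin\mathcal N_Y$.

*Case 1: $r(X)\ge r$.* A needy cluster of level greater than $r$ lies on an earlier backbone. A needy cluster of level $r$ lies on an earlier backbone or belongs to $\mathcal N_Y$. Thus, $X$ is not needy. Its representative is good, and $\rho(v,g(v))\le\ell(C)$.

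*Case 2: $r(X)<r$, and $X$ is a single node outside $\Omega_r$.* Then (5.3) gives $\rho(v,g(v))\le2\ell(C)$.

*Case 3: $r(X)<r$, and $X$ is a switch or a cheap cluster not contained in $\Omega_r$.* Then $X$ lies in a member of $\mathcal L$ of level less than $r$ that is not contained in $\Omega_r$. For a switch, take a set of $\mathcal L'$ whose switch it is, and otherwise take $X$ itself. Let $S\in\mathcal M_r$ contain this member. Either $S\in\mathcal L'$, or $S$ is the cheap cluster $X$.

The hub $Y$ lies outside $S$, since its level is $r$. Let $e$ be the first arc after $Y$ that enters $S$. The cluster of its tail precedes $X$ and so belongs to $\mathcal N_Y$. In particular, the tail of $e$ lies in $\Omega_r$. The second or the third term of (4.2) now gives
$$\ell(C)\ge\ell(e)\ge\operatorname{val}(S).$$
Choose $a\in S\setminus\Omega_r$. Going through the representative of $X$ and using Lemma 3(iii), we get
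$$\rho(v,a)\le\ell(C)+2\operatorname{val}(S)\le3\ell(C).$$
Inequality (5.3) completes the proof. □

**Lemma 9.** *The closed walks $Q$ are well defined, and*
$$\sum_Qc(Q)\le14L+(90+3\alpha)\Phi.$$
*For every hub $Y$ and every $r(Y)$-window $I$, some $Q$ contains $W_Y$, has $d(Q)\in I$, and has an anchor of level at least $r(Y)$.*

P r o o f. The leader of a parent is strictly earlier than the leader of its child, so the parent relation defines a forest. The walk of a child shares a representative with the walk $W_{Y'}$ added to its parent. Hence each tree forms one closed walk.

Each root receives a single round trip, which costs at most six times its length by Lemma 8. Each $W_Y$ is added $r(Y)$ times. So the total cost is at most
$$7\ell(F)+\sum_Yr(Y)c(W_Y),$$
and Lemmas 5 and 7 give the stated bound.

For a cycle $C$ whose leader has level $r$, let $I(C)$ be the $r$-window containing $d(C)$. Earlier hubs have no smaller levels, so $I(C(Y,I))\subseteq I$. For the same reason, if $P=C(Y',I')$ is the parent of $C$, then $I(P)\subseteq I'\subseteq I(C)$.

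Therefore, the root above $C(Y,I)$ has its day in $I$. Its leader is no later than $Y$, so its anchor has level at least $r(Y)$. □

**Theorem 3.** *Let $c$ satisfy the triangle inequality, and let $f_v\in\{0,\dots,k\}$ for all $v\ne o$. Given a fractional cover of $f$ of cost $\tau$, Algorithm $\mathcal A_f$ finds, in deterministic polynomial time, $k$ tours of total cost $O(\alpha\tau)$ such that each $v$ lies on at least $f_v$ of them.*

P r o o f. The running time follows from the lemmas. The daily tour serves the frequent nodes deleted at Stage 0. The base schedule and Step 3 serve all clusters that are not needy.

Every needy cluster lies on a backbone $B_Y$ whose hub has at least its level. So it remains to show that $W_Y$ is traversed on at least $r=r(Y)$ distinct days.

The map $d\mapsto d\oplus\sigma$ permutes the $r$-windows. By Lemma 9, for each $r$-window $I$, some walk $Q$ containing $W_Y$ has its shifted day in $I$ and has an anchor $g$ with $r_g\ge r$. Step 2 inserts this walk on
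$$|J|r_g/h\ge\max\{1,|J|r/h\}$$
distinct days of a block $J$ that meets $I$.

Let $\hat I$ be the larger of the nested blocks $I$ and $J$. Then $W_Y$ is traversed on at least $|\hat I|r/h$ days of $\hat I$. The maximal blocks of the form $\hat I$ partition the $h$ days. Summing over them gives at least $r$ distinct days.

We turn to the cost. Let $g$ be good. If $q_g(d)=2q$, then the block of quota $q$ containing $d$ is not full for $g$. This happens for less than a fraction $q^{-2}$ of the days. Hence the average of $q_g(d)$ over all days is at most
$$1+\sum_{q=1,2,4,\dots}2q\cdot q^{-2}=5.$$
For a uniformly chosen $\sigma$, each $d(Q)\oplus\sigma$ is uniform. So the minimum of (4.3), which is the cost of Step 2, is at most $5\sum_Qc(Q)$.

Step 3 costs at most $3\alpha\Phi$, by Lemma 3(iv) and (5.2). By Lemma 1, the Held–Karp bound for the daily tour is at most $256\,\mathrm{LP}(f)/k$, so its $k$ copies cost at most $256\alpha\tau$. By Lemmas 4 and 9, the total cost is at most
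$$256\alpha\tau+c(Z)+70L+(450+18\alpha)\Phi=O(\alpha\tau).\qquad\square$$

Our main result follows.

**Theorem 4.** *For the MP-PCATSP with the triangle inequality and non-increasing penalties, Algorithm $\mathcal A$ finds, in deterministic polynomial time, a schedule of cost at most $O(\alpha\kappa)=O(1)$ times the optimum of (3.2). In particular, it has a fixed approximation ratio.*

P r o o f. The choice of $f_v$ gives $f_v\le2\sum_jj\,\bar y_{vj}$. So $2\bar x$ is feasible for (3.1). By Lemma 2 and Theorem 3, the transportation cost is $O(\alpha\kappa)\,c(\bar x)$.

By the maximality of $f_v$, we have $\sum_{j\le f_v}\bar y_{vj}\ge1/2$. Since $\pi_v$ is non-increasing, the penalty paid at $v$ is at most
$$\pi_v(f_v)\le2\sum_j\pi_v(j)\,\bar y_{vj}.$$
Adding the two bounds proves the theorem. □

**Corollary 1.** *Consider a strongly connected digraph with non-negative arc costs and non-negative integer node types $f_v$, given in binary. Suppose that any number of copies of each arc may be bought. The problem of finding a cheapest multigraph with equal in- and out-degree at every node and $\min\{f_u,f_v\}$ arc-disjoint paths from $u$ to $v$, for all $u\ne v$, has a deterministic polynomial-time fixed-ratio approximation.*

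P r o o f. Pass to shortest-path distances, and let $o$ be a node of the largest type. Then $\mathrm{LP}(f)$ is a lower bound on the optimum. Conversely, any integer solution of (3.1) is feasible, since a cut separating $u$ from $v$ separates one of them from $o$.

Serve the nodes with $f_v\le n^3$ by Lemma 2 and Theorem 3 with $k=n^3$.

For the other nodes, solve (3.1) on these nodes and $o$. By Lemma 1, the cost is at most $\mathrm{LP}(f)$. Decompose the solution into at most $n^2$ weighted simple cycles. By (3.3) and the triangle inequality, each of them costs at most $\mathrm{LP}(f)/n^2$. Rounding their weights up therefore adds at most $\mathrm{LP}(f)$.

Take the sum of the two solutions and replace its arcs by shortest paths. □

**Remark 1.** Lemma 2 and Theorem 3 give a closed-walk counterpart of the arborescence packing theorem of [2]. Suppose that an Eulerian directed multigraph has $p_v$ arc-disjoint paths from $o$ to each node $v$. Then there are $k$ tours, at a constant multiple of its cost, such that each $v$ lies on at least $\min\{k,p_v\}$ of them. These tours may share arcs.

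## 6. Conclusion

The fixed ratio of [14] for a single prize-collecting tour persists, with a larger constant, for any number of days and any non-increasing penalties on the number of visits. Equivalently in terms of frequencies, every integer vector of connectivities to the depot can be realized by distinct tours at a constant factor in cost.

We leave two questions open. The first is whether Corollary 1 extends from node types to arbitrary pairwise requirements, which would be a full Eulerian analogue of Jain's theorem. The second is whether a fixed ratio is possible when every node must be visited in each of its windows. Our gates respect these windows, but the sampled base schedule and the final insertion step do not.
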